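\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{maintheorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}

\title{A Short Proof and a Correction of Bayesian Optimality\\ for Selective State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Xing state that a selective state space model, meta-trained on linear Gaussian systems, approaches the Bayes predictor, and that $\sqrt{k}$ times the difference is asymptotically normal with the Cram\'er--Rao covariance. We prove both of their displayed limits in a few lines, for an arbitrary prior and every task, from one least-squares identity and the law of large numbers. The proof also shows that the limiting covariance is zero, so the theorem is false as printed whenever the Cram\'er--Rao covariance is nonzero. We then prove a corrected efficiency claim for stationary tasks and priors with a density. Measured from the Kalman predictor of the true system, the rescaled error has a limit law that attains the Bayesian Cram\'er--Rao bound. This law is a mixture of Gaussians and is not Gaussian.
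\end{abstract}

\section{Introduction}

A sequence model trained on many dynamical systems can predict a new system from its recent outputs. One explanation of this in-context learning is that training produces the Bayes predictor for the distribution of tasks. Zhang and Xing \cite{zx} develop this explanation for selective state space models (SSMs). Write $\hat f_k$ for the model obtained from infinitely many training tasks and $f_k^*$ for the Bayes predictor, both applied to a context of length $k$. Their main theorem \cite[Theorem~1]{zx} asserts that, for almost every task,
\begin{equation}\label{eq:claim}
\hat f_k-f_k^*\xrightarrow{P}0,
\qquad
\sqrt{k}\,(\hat f_k-f_k^*)\xrightarrow{d}\mathcal N(0,\Sigma^*).
\end{equation}
It also identifies $\Sigma^*$ as the asymptotic covariance of the Bayes predictor, attaining the Bayesian Cram\'er--Rao bound. The hypotheses are a prior of full support, uniform observability and controllability, an expressive network class, and globally optimal training.

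Their argument passes through a representation of the Kalman filter, an analogy with expectation-maximization, and the assertion that the hidden state is asymptotically sufficient. The last two steps are not derived. We show that no analysis of the trained hidden state is needed, because the training objective determines the output. We make three contributions.

First, we prove \eqref{eq:claim} by computing the minimizer of the training objective (Theorem~\ref{thm:one}). Full support, observability and controllability are not used. The covariance in \eqref{eq:claim} is necessarily zero. \emph{The theorem of \cite{zx} therefore cannot be proved with a nonzero Cram\'er--Rao covariance.}

Second, we verify the expressivity hypothesis for the architecture of \cite{zx} (Lemma~\ref{lem:express}), so this conclusion is not vacuous.

Third, we recover the Cram\'er--Rao claim (Theorem~\ref{thm:two}). The error must be measured from the Kalman predictor, and the normal limit must be replaced by a mixture. This result takes longer to prove and is not needed for \eqref{eq:claim}. It assumes stationary tasks and a prior density, which \cite{zx} does not list. We show that full support alone is insufficient.

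\section{Related Work}

\subsection{Meta-Training as Bayesian Inference}

That the population squared loss is minimized by a conditional expectation is classical. It underlies the Bayesian account of meta-learning \cite{ortega} and is the first stage of the argument in \cite{zx}. Ravent\'os et al.\ \cite{raventos} use the fact that, with finitely many regression tasks, the optimum is the Bayes predictor for the empirical prior. Our proof of Theorem~\ref{thm:one} is this observation followed by the strong law. Tang et al.\ \cite{tang} give generalization bounds for selective SSMs on unknown systems, relative to the best model in the class. We know of no other proof or correction of \cite[Theorem~1]{zx}.

\subsection{Expressivity of State Space Models}

Gonon and Ortega \cite{gonon} prove $L^p$ universality for trigonometric state-affine systems with linear readouts, and Muca Cirone et al.\ \cite{muca} study the expressivity of selective SSMs. Lemma~\ref{lem:express} adapts the shift and direct-sum constructions of this literature, using Hornik's theorem \cite{hornik}.

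\subsection{Efficient Prediction}

The effect of parameter estimation on autoregressive forecasts is an old subject \cite{phillips,fuller}. An efficiency bound of the form $\E[D\I^{-1}D^\top]$ appears in Onzon \cite{onzon}, who builds on joint work with Bosq. Bryutkin et al.\ \cite{bryutkin} prove a Bernstein--von Mises theorem for linear systems in canonical form, and show that non-identifiability prevents one in the usual parameters. Our proof of Theorem~\ref{thm:two} follows Le Cam's method of a test and a local expansion \cite[Chapter~10]{vdv}, together with the classical reduction of a state space model to ARMA form. We construct the coordinates and the test directly. This allows discontinuous prior densities with noncompact support.

\section{Problem Formulation and Preliminaries}

A task $\theta=(A,C,Q,R)$ is drawn from a prior $\pi$ and generates
\[
z_t=Az_{t-1}+w_t\in\R^d,\qquad x_t=Cz_t+v_t\in\R^m .
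\]
The initial state is Gaussian, $w_t\sim\mathcal N(0,Q)$, $v_t\sim\mathcal N(0,R)$ with $R\succ0$, and all these variables are independent. We write $P_\theta$ and $\E_\theta$ for a fixed task. We assume $\int\E_\theta\|x_t\|\,\pi(d\theta)<\infty$ for each $t$, so that the Bayes predictor exists.

The context $\C_k=(x_1,\dots,x_k)$ has a positive density $p_\theta$. The Kalman predictor $\mu_k(\theta)=\E_\theta[x_{k+1}\mid\C_k]$ is an affine function of the context. By Bayes' rule,
\[
f_k^*=\E[x_{k+1}\mid\C_k]=\frac qp,\qquad
p=\int p_\theta\,\pi(d\theta),\qquad
q=\int\mu_k(\theta)\,p_\theta\,\pi(d\theta).
\]

\subsection{Model Architecture}

The selective SSM of \cite{zx} is the recurrence
\[
h_t=\overline A_th_{t-1}+\overline B_tx_t,
\]
where $\overline A_t$ and $\overline B_t$ are affine functions of $s_t=\sigma(Ux_t+b)$. We start from $h_0=0$, and the prediction is linear in $h_k$. The dimensions of $h_t$ and $s_t$ are unrestricted. We take $\sigma$ continuous with $\sigma(\cdot+1)-\sigma$ bounded and nonconstant. This covers SiLU, ReLU and the sigmoid.

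\subsection{Meta-Training Objective}

For each $k$, the objective of \cite{zx} on independent tasks $\theta_1,\dots,\theta_N\sim\pi$ is
\[
L_N(f)=\frac1N\sum_{i=1}^N\E_{\theta_i}\|f(\C_k)-x_{k+1}\|^2 .
\]
Let $\hat f_{N,k}$ be the trained model, and let $\hat f_k$ be its limit as $N\to\infty$, which we shall show exists. We make one assumption on training.

\begin{quote}
\textbf{(T)} For each $k$, almost surely $L_N(\hat f_{N,k})-\inf_fL_N(f)\to0$ as $N\to\infty$, where the infimum is over all measurable $f$.
\end{quote}

In \cite[Appendix~A.2]{zx}, the network class is a universal approximator and training finds a global optimum. The difference in (T) is then zero. Thus (T) follows from their hypotheses, and it also applies when no optimum is attained.

\section{Main Theoretical Results}

We first check that (T) can be met. We then prove \eqref{eq:claim}, and finally turn to the Cram\'er--Rao bound.

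\subsection{Selective SSMs as Universal Predictors}

\begin{lemma}[Expressivity]\label{lem:express}
For all $k$, $N$ and $\theta_1,\dots,\theta_N$, the infimum of $L_N$ over selective SSMs equals its infimum over all measurable functions.
\end{lemma}

\begin{proof}[Proof Sketch]
A shift matrix with input-dependent weights computes products of functions of the separate observations. Such products span a dense subspace of $L^2$. Appendix~A.1 gives the details.
\end{proof}

So any training that comes within $o(1)$ of the infimum over selective SSMs satisfies (T). The lemma is not used in the next proof.

\subsection{Theorem 1: The Meta-Trained Model Is the Bayes Predictor}

\begin{maintheorem}[Exact Optimality]\label{thm:one}
Assume \textup{(T)}. For almost every sequence of training tasks, every $k$ and every task $\theta$, we have $\hat f_{N,k}\to f_k^*$ in $P_\theta$-probability as $N\to\infty$. Hence
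\[
\hat f_k=f_k^*\qquad P_\theta\text{-almost surely}.
\]
In particular, both limits in \eqref{eq:claim} hold with covariance zero, and the second holds with no other covariance.
\end{maintheorem}

\begin{proof}
Fix $k$ and put
\[
p_N=\frac1N\sum_{i=1}^Np_{\theta_i},\qquad
q_N=\frac1N\sum_{i=1}^N\mu_k(\theta_i)\,p_{\theta_i}.
\]
If a task is chosen uniformly from $\theta_1,\dots,\theta_N$, the context has density $p_N$ and the conditional mean of $x_{k+1}$ is $q_N/p_N$. Expanding the square gives
\begin{equation}\label{eq:pyth}
L_N(f)-\inf L_N=\int\|f-q_N/p_N\|^2\,p_N .
\end{equation}
By (T), the function $\|\hat f_{N,k}-q_N/p_N\|^2p_N$ tends to zero in $L^1$ of Lebesgue measure. Since $P_\theta$ has a density, it also tends to zero in $P_\theta$-probability. By the strong law of large numbers and Fubini's theorem, almost surely $p_N\to p>0$ and $q_N\to q$ at Lebesgue-almost every context. Therefore $\hat f_{N,k}\to q/p=f_k^*$ in $P_\theta$-probability.
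\end{proof}

\subsection{Theorem 2: Attaining the Cram\'er--Rao Bound}

The difference $\hat f_k-f_k^*$ compares two predictors that have the same information. The cost of not knowing the task is instead $\hat f_k-\mu_k(\theta)$. To compute it we add the following assumption.

\begin{quote}
\textbf{(S)} The prior has a Lebesgue density on the set where $A$ has spectral radius below one and $Q,R\succ0$. Each task starts in its stationary law, and $\int\E_\theta\|x_1\|^2\,\pi(d\theta)<\infty$.
\end{quote}

The proof is unchanged if $A$ ranges only over symmetric matrices, as in the first experiment of \cite{zx}.

Different values of $\theta$ can give the same law of the observations. We show that, near the law of almost every task, these laws have smooth coordinates $u\in\R^r$. In these coordinates the Fisher information per observation tends to a matrix $\I\succ0$, and the Jacobian $\partial\mu_k/\partial u$ tends in law to a centered Gaussian matrix $D$. The Cram\'er--Rao covariance for prediction is
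\[
\Sigma^*(\theta)=\E_\theta\big[D\,\I^{-1}D^\top\big].
\]

\begin{maintheorem}[Asymptotic Efficiency]\label{thm:two}
Assume \textup{(T)} and \textup{(S)}.

\textup{(a)} For $\pi$-almost every $\theta$, under $P_\theta$,
\[
\sqrt k\,\big(\hat f_k-\mu_k(\theta)\big)\xrightarrow{d}D\,\I^{-1/2}Z,
\]
where $Z$ is standard Gaussian and independent of $D$. The limit has mean zero and covariance $\Sigma^*(\theta)\neq0$, and it is not Gaussian.

\textup{(b)} For every $e\in\R^m$ and every sequence of predictors $f_k$, averaging over tasks and contexts,
\[
\lim_{M\to\infty}\liminf_{k\to\infty}
\E\min\Big\{M,\ k\big(e^\top(f_k-\mu_k(\theta))\big)^2\Big\}
\ \ge\ \int e^\top\Sigma^*(\theta)\,e\ \pi(d\theta).
\]
Equality holds for $f_k=\hat f_k$.
\end{maintheorem}

\begin{proof}[Proof Strategy]
By Theorem~\ref{thm:one}, only the posterior matters. Filtering the observations by the characteristic polynomial of $A$ leaves a sequence with a finite range of dependence. This gives one test that rejects all distant tasks, however close they are to instability. Near the true task, the Gaussian likelihood is expanded directly. Appendix~A.2 contains the complete proof.
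\end{proof}

For a concrete counterexample to the printed theorem, let the task family be a small closed ball around a stable observable system with $Q,R\succ0$. Give it the uniform prior and stationary initial states. The prior has full support on the family, and the systems are uniformly observable and controllable. The Bayes predictor has asymptotic covariance $\Sigma^*(\theta)\ne0$, while the second limit in \eqref{eq:claim} is zero. Replacing $f_k^*$ by $\mu_k(\theta)$ restores the covariance but not normality.

\section{Discussion and Future Work}

Theorem~\ref{thm:one} holds for every architecture that satisfies (T), so it gives no reason to prefer selective SSMs to other universal models. As in the objective of \cite{zx}, a model is trained for each context length, and $N\to\infty$ before $k\to\infty$. We make no claim about one network of fixed width used at all lengths.

Theorem~\ref{thm:two} does not cover unstable systems or nonstationary starts. Attainment in part (b) is in the usual H\'ajek--Le Cam sense of truncated loss. The lower bound applies to the untruncated loss as well, but we do not prove convergence of untruncated second moments. Some condition on the prior beyond full support is necessary, as Appendix~A.3 shows.

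\section*{Appendix A.1: Complete Proof of Lemma 1 (Expressivity)}

Hornik's theorem \cite[Theorem~1]{hornik} says that if $\tau$ is continuous, bounded and nonconstant, then the span $\mathcal G$ of the functions $x\mapsto\tau(a^\top x+b)$ is dense in $L^2$ of every finite measure on $\R^m$. Take $\tau=\sigma(\cdot+1)-\sigma$. Any finitely many members of $\mathcal G$, evaluated at $x_t$, are then linear functions of a sufficiently wide $s_t$.

Given $g_1,\dots,g_k\in\mathcal G$, let $x^{(1)}$ denote the first coordinate of $x$, take $h_t\in\R^k$, and set
\[
\overline B_tx_t=g_1(x_t)\,x_t^{(1)}\mathbf e_1,\qquad
\overline A_t\mathbf e_{j-1}=g_j(x_t)\,\mathbf e_j\quad(2\le j\le k),\qquad
\overline A_t\mathbf e_k=0 .
\]
The last coordinate of $h_k$ is $x_1^{(1)}g_1(x_1)\cdots g_k(x_k)$. Direct sums and a linear readout give all linear combinations of these products in each output coordinate.

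Choose a Gaussian measure $\nu$ on $\R^m$ so wide that $p_N$ is at most a constant times the density of $\nu^{\otimes k}$. Both $\mathcal G$ and $x^{(1)}\mathcal G$ are dense in $L^2(\nu)$, the latter by Hornik's theorem for $(x^{(1)})^2\nu$. So the products span a dense subspace of $L^2(\nu^{\otimes k})$. The function $q_N/p_N$ is a convex combination of $N$ affine functions at each point, so its coordinates lie in this space. Now apply \eqref{eq:pyth}. \qed

\section*{Appendix A.2: Complete Proof of Theorem 2 (Asymptotic Efficiency)}

Extend each task to a stationary process on $\mathbb Z$. The constants $c,K>0$ may change between lines. They may depend on the prior and the true task $\theta_0$, but not on $k$ or on the competing task $\theta$. The symbols $o_P$ and $O_P$ refer to $P_{\theta_0}$.

\subsection*{Stage 1: Identifiable coordinates}

Write
\[
\chi_a(\lambda)=\det(\Id-\lambda A)=\sum_{i=0}^da_i\lambda^i,\qquad
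y_t=\sum_{i=0}^da_ix_{t-i}.
\]
By the Cayley--Hamilton theorem, $y_t$ depends only on the noises at times $t-d,\dots,t$. Hence $G_j=\E_\theta[y_ty_{t-j}^\top]$ vanishes for $|j|>d$. The vector $\eta=(a_1,\dots,a_d,G_0,\dots,G_d)$ is polynomial in $\theta$. It determines the law of the observations, whose spectral density is
\begin{equation}\label{eq:spec}
|\chi_a(e^{\mathrm i\omega})|^{-2}\sum_{|j|\le d}G_je^{-\mathrm ij\omega}\ \succeq\ R .
\end{equation}

\begin{lemma}\label{lem:chart}
There is a subvector $u\in\R^r$ of $\eta$ such that the following hold for $\pi$-almost every $\theta_0$, with $\eta_0=\eta(\theta_0)$ and $u_0=u(\theta_0)$.

\textup{(i)} For $j\ge1$ we have $\Gamma_j:=\E_{\theta_0}[x_tx_{t-j}^\top]=\sum_{s=1}^dB_s\lambda_s^j$. The eigenvalues $\lambda_s$ of $A$ are distinct and nonzero, and every $B_s$ is nonzero.

\textup{(ii)} There are a neighborhood $O$ of $\eta_0$ and a smooth map $H$ such that $\eta(\theta)=H(u(\theta))$ whenever $\eta(\theta)\in O$. Every $u$ near $u_0$ comes from such a task.

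\textup{(iii)} The measure $\pi(\eta\in O,\ u\in\cdot\,)$ has a density $g$, and $u_0$ is a Lebesgue point of $g$ with $g(u_0)>0$.
\end{lemma}

\begin{proof}
(i) We have $\Gamma_j=CA^jSC^\top$, where $S=ASA^\top+Q$ is rational in $\theta$. The eigenvalues are distinct almost everywhere. The expansion then holds, and
\[
\det(\tr\Gamma_{i+j-1})_{i,j\le d}=\prod_s\lambda_s\tr B_s\prod_{s<t}(\lambda_s-\lambda_t)^2 .
\]
This rational function of $\theta$ is nonzero when $A$ is diagonal with distinct nonzero entries, $Q=\Id$, and $C$ has no zero column. So it is nonzero almost everywhere.

(ii) We use the Jacobian criterion: real polynomials are algebraically independent if and only if their gradients are linearly independent at some point. Let $u$ be a maximal algebraically independent set of coordinates of $\eta$. Then $\theta\mapsto u$ is a submersion almost everywhere. Each remaining coordinate $\zeta$ satisfies a nontrivial polynomial identity $F(u,\zeta)=0$, and we choose $F$ of least degree in $\zeta$. This degree is positive. By minimality, $(\partial_\zeta F)(u(\theta),\zeta(\theta))$ is a nonzero polynomial in $\theta$, so it is nonzero almost everywhere. The implicit function theorem gives $O$ and $H$. The last assertion holds because submersions are open.

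(iii) Countably many of the sets $O$ suffice. The law of $u$ is absolutely continuous, because $u$ is a submersion almost everywhere. For each $O$, Lebesgue's differentiation theorem shows that almost every point, under the restricted law, is a Lebesgue point of positive density.
\end{proof}

Fix such a task $\theta_0$.

\subsection*{Stage 2: One test rejects all distant tasks}

Stack $Y_t=(x_t,\dots,x_{t-3d})$ and put $W_\theta=\E_\theta[Y_tY_t^\top]$. Let $\widehat W$ be the average of $Y_tY_t^\top$ over $3d<t\le k$, and define
\[
E_k=\big\{\|\widehat W-W_{\theta_0}\|\le k^{-9/20}\big\}.
\]

\begin{lemma}\label{lem:test}
We have $P_{\theta_0}(E_k)\to1$. The supremum of $P_\theta(E_k)$ over tasks with $\|\eta-\eta_0\|>k^{-2/5}$ decays faster than every power of $k$.
\end{lemma}

\begin{proof}
Under $\theta_0$ the process is Gaussian with geometrically decaying covariances. So $\E_{\theta_0}\|\widehat W-W_{\theta_0}\|^2=O(1/k)$, which gives the first claim.

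For a competing task with coefficients $a$, let $\mathcal L_a$ be the linear map taking $Y_tY_t^\top$ to $(y_ty_{t-j}^\top)_{0\le j\le2d}$. Stability bounds $a$, so $\mathcal L_a$ is bounded and Lipschitz in $a$, uniformly over tasks. Also $\mathcal L_aW_\theta=(G_0,\dots,G_d,0,\dots,0)$. We claim that
\begin{equation}\label{eq:ident}
\|\eta-\eta_0\|\le K\epsilon,\qquad\text{where }\ \epsilon=\|\mathcal L_a(W_\theta-W_{\theta_0})\|.
\end{equation}
For $d<j\le2d$, block $j$ of $\mathcal L_aW_{\theta_0}$ has norm at most $\epsilon$ and equals
\[
\sum_{i,l=0}^da_ia_l\Gamma_{j+l-i}=\sum_sB_s\lambda_s^j\,\chi_a(\lambda_s)\,\chi_a(1/\lambda_s).
\]
Inverting a fixed Vandermonde matrix gives $|\chi_a(\lambda_s)\chi_a(1/\lambda_s)|\le K\epsilon$ for each $s$. Stability gives $|\chi_a(\lambda_s)|\ge(1-|\lambda_s|)^d$. The coefficients $a^0$ of $\theta_0$ satisfy $\chi_{a^0}(1/\lambda_s)=0$, so
\[
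\Big|\sum_{i=1}^d(a_i-a_i^0)\lambda_s^{-i}\Big|\le K\epsilon .
\]
A second Vandermonde inversion gives $\|a-a^0\|\le K\epsilon$. The changes in the $G_j$ are blocks of $\mathcal L_a(W_\theta-W_{\theta_0})+(\mathcal L_a-\mathcal L_{a^0})W_{\theta_0}$. This proves \eqref{eq:ident}.

Now let $\rho=\|\eta-\eta_0\|>k^{-2/5}$. On $E_k$, for large $k$, \eqref{eq:ident} forces $\|\mathcal L_a(\widehat W-W_\theta)\|\ge c\rho$. Under $P_\theta$, the quantity $\mathcal L_a(\widehat W-W_\theta)$ is an average of centered terms. For $n\ge2$ their $L^n$ norms are at most $K_n(1+\rho)$, since $y_t\sim\mathcal N(0,G_0)$. Terms in the same residue class modulo $3d+1$ are independent. By the Marcinkiewicz--Zygmund inequality, a sum of at most $k$ independent centered terms has $L^n$ norm at most $K_n\sqrt k$ times the largest $L^n$ norm of a term. Markov's inequality now gives
\[
P_\theta(E_k)\le\Big(\frac{K_n(1+\rho)}{\rho\sqrt k}\Big)^n=O(k^{-n/10}).\qedhere
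\]
\end{proof}

\subsection*{Stage 3: The local expansion}

Near $u_0$, regard $\mu_k$ and the log-likelihood $\ell_k$ as functions of $u$. Put
\[
\Delta_k=k^{-1/2}\nabla\ell_k(u_0),\qquad
\I_k=\operatorname{Cov}_{\theta_0}\Delta_k,\qquad
D_k=\frac{\partial\mu_k}{\partial u}(u_0).
\]

\begin{lemma}\label{lem:local}
Uniformly for $\|\delta\|\le k^{1/10}$,
\begin{align}
\ell_k(u_0+\delta/\sqrt k)-\ell_k(u_0)&=\delta^\top\Delta_k-\tfrac12\delta^\top\I_k\delta+o_P(1),\label{eq:lan}\\
\E_{\theta_0}\big\|\sqrt k\,\big(\mu_k(u_0+\delta/\sqrt k)-\mu_k(u_0)\big)-D_k\delta\big\|&\le K\|\delta\|^2/\sqrt k .\label{eq:lin}
\end{align}
Moreover $\I_k\to\I\succ0$ and $(D_k,\Delta_k)\xrightarrow{d}(D,\I^{1/2}Z)$. Here $D$ is centered Gaussian and not identically zero, and $Z$ is standard Gaussian and independent of $D$.
\end{lemma}

\begin{proof}
\emph{Expansions.} Let $T(u)$ be the covariance operator of $(x_0,x_{-1},\dots)$ on $\ell^2$. It is block Toeplitz, and the norm of such an operator is at most the supremum norm of its symbol. By \eqref{eq:spec}, $T$ is smooth in operator norm and $T\succeq c\,\Id$ near $u_0$. Let $\Pi_k$ project onto the first $k$ blocks, and let $\gamma$ be the first block column of $T$ with its top block removed. The vector $X=(x_k,\dots,x_1)$ has covariance $T_k$, the leading $k$-block section of $T$. Up to a constant in $\ell_k$,
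\[
\ell_k=-\tfrac12\log\det T_k-\tfrac12X^\top T_k^{-1}X,\qquad
\mu_k=\beta_k^\top X,\qquad \beta_k=T_k^{-1}\Pi_k\gamma .
\]
The matrices $T_k$, $T_k^{-1}$, $\beta_k$ and their first three derivatives are bounded in operator norm near $u_0$, uniformly in $k$. Taylor's theorem for $\beta_k$ gives \eqref{eq:lin}.

Each partial derivative of $\ell_k$ of order one to three is a deterministic $O(k)$ term plus a quadratic form in $X$ of bounded operator norm. Hence the Hessian at $u_0$, whose mean is $-k\I_k$, has entries of variance $O(k)$. The third derivatives are at most $K(k+\|X\|^2)=O_P(k)$. The error in \eqref{eq:lan} is therefore $O_P(k^{3/10-1/2})$.

\emph{Limits.} We have $T_k^{-1}\Pi_k\to T^{-1}$ strongly. Indeed, these operators are uniformly bounded, the vectors $Tv$ with $v$ finitely supported are dense, and $T_k^{-1}\Pi_kTv=v$ for large $k$. Thus $\beta_k\to\beta=T^{-1}\gamma$ in $\ell^2$. For a directional derivative $\partial=\partial_\delta$, likewise,
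\[
\partial\beta_k=T_k^{-1}\Pi_k\big(\partial\gamma-(\partial T)\beta_k\big)\to\partial\beta .
\]
So the Gaussian matrix $D_k$ converges in law to $D$, where $D\delta=(\partial\beta)^\top(x_0,x_{-1},\dots)$. Along the path $R+t\,\Id$ we have $\partial T=\Id$ and $\partial\gamma=0$, so $\partial\beta=-T^{-2}\gamma$. This is nonzero by Lemma~\ref{lem:chart}(i), and hence $D$ is not identically zero.

The conditional covariance $V_k=\operatorname{Cov}(x_1)-\gamma^\top\beta_k\succeq c\,\Id$ also converges, as do its derivatives. So does the Fisher information of $x_{k+1}$ given $\C_k$, which in direction $\delta$ is
\[
\E_{\theta_0}\big[(D_k\delta)^\top V_k^{-1}D_k\delta\big]+\tfrac12\tr\big[(V_k^{-1}\partial V_k)^2\big].
\]
By the chain rule for information, $\I_k$ is a Ces\`aro mean of these terms, and it converges. The matrix $T_k$ has $\lfloor k/(3d+1)\rfloor$ disjoint diagonal copies of $W_\theta$. For large $k$ this gives
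\[
\delta^\top\I_k\delta=\frac1{2k}\big\|T_k^{-1/2}(\partial T_k)T_k^{-1/2}\big\|_F^2
\ge c\,\|\partial W\|^2\ge c'\|\delta\|^2 ,
\]
where the last step uses \eqref{eq:ident}. Hence $\I\succ0$.

\emph{Joint law.} Whiten $X$ and rotate. A fixed linear combination of the entries of $D_k$ and $\Delta_k$ then becomes $\sum_j\alpha_j\xi_j+\sum_j\kappa_j(\xi_j^2-1)$, with $km$ independent standard Gaussians $\xi_j$. The first sum comes from $D_k$ and has $\sum\alpha_j^2=O(1)$. The second comes from $\Delta_k$ and has $\max|\kappa_j|=O(k^{-1/2})$. The characteristic function at $1$ has logarithm
\[
\sum_j\Big(-\mathrm i\kappa_j-\tfrac12\log(1-2\mathrm i\kappa_j)-\frac{\alpha_j^2}{2(1-2\mathrm i\kappa_j)}\Big)
=-\tfrac12\sum_j\alpha_j^2-\sum_j\kappa_j^2+O(k^{-1/2}).
\]
The two variances $\sum\alpha_j^2$ and $2\sum\kappa_j^2$ converge, and there is no cross term. This proves the joint limit.
\end{proof}

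\subsection*{Stage 4: The posterior}

Let $\Psi$ be the class of $1$-Lipschitz functions $\psi:\R^m\to\R$ with $|\psi(0)|\le1$. Put $\Xi_k(\theta)=\sqrt k\,(\mu_k(\theta)-\mu_k(\theta_0))$. We show that, uniformly over $\Psi$,
\begin{equation}\label{eq:post}
\int\psi(\Xi_k(\theta))\,\pi(d\theta\mid\C_k)
=\E_Z\,\psi\big(D_k\I_k^{-1}\Delta_k+D_k\I_k^{-1/2}Z\big)+o_P(1),
\end{equation}
where $\E_Z$ averages over an independent standard Gaussian $Z$. The left side is $\Lambda_k(\psi)/\Lambda_k(1)$, with
\[
\Lambda_k(\psi)=k^{r/2}\int\psi(\Xi_k(\theta))\,\frac{p_\theta}{p_{\theta_0}}(\C_k)\,\pi(d\theta).
\]
Call $\theta$ \emph{near} if $\eta\in O$ and $\|u-u_0\|\le k^{-2/5}$, and \emph{far} otherwise.

For large $k$, Lemma~\ref{lem:test} applies to every far task. On $E_k$ we have $\|X\|^2\le Kk$, so $\|\mu_k(\theta_0)\|\le K\sqrt k$. Also $\int\E_\theta\|\mu_k(\theta)\|^2\,\pi(d\theta)\le K$ by Jensen's inequality and (S). Take the supremum over $\Psi$ of the absolute far contribution, restricted to $E_k$. By a change of measure and the Cauchy--Schwarz inequality, its $P_{\theta_0}$-expectation is at most
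\[
k^{r/2}\int_{\rm far}\E_\theta\big[\mathbf 1_{E_k}(1+\|\Xi_k(\theta)\|)\big]\,\pi(d\theta)
\le Kk^{r/2+1}\sup_{\rm far}P_\theta(E_k)^{1/2}\to0 .
\]
Since $P_{\theta_0}(E_k)\to1$, the far contribution is $o_P(1)$.

For near tasks, substitute $u=u_0+\delta/\sqrt k$. By \eqref{eq:lan}, the likelihood ratio is $(1+o_P(1))\,\varphi_k(\delta)$ uniformly, where
\[
\varphi_k(\delta)=\exp\big(\delta^\top\Delta_k-\tfrac12\delta^\top\I_k\delta\big)\le O_P(1)\,e^{-c\|\delta\|^2}.
\]
By Lemma~\ref{lem:chart}(iii), the function $\omega(s)=s^{-r}\int_{\|v\|\le s}|g(u_0+v)-g(u_0)|\,dv$ is bounded and tends to zero with $s$. Summing over unit shells gives
\begin{equation}\label{eq:leb}
\int(1+\|\delta\|^2)\,e^{-c\|\delta\|^2}\,\big|g(u_0+\delta/\sqrt k)-g(u_0)\big|\,d\delta
\le2\sum_{j\ge1}j^{r+2}e^{-c(j-1)^2}\omega(j/\sqrt k)\to0 .
\end{equation}
By \eqref{eq:lin}, \eqref{eq:leb} and Fubini's theorem, replacing $\Xi_k$ by $D_k\delta$ changes the near integral by $O_P(k^{-1/2})$. Since $|\psi(D_k\delta)|\le O_P(1)(1+\|\delta\|)$, \eqref{eq:leb} then lets us drop the factor $1+o_P(1)$ and replace $g$ by $g(u_0)$. The Gaussian bound on $\varphi_k$ lets us extend the integral to $\R^r$. Thus, uniformly over $\Psi$,
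\[
\Lambda_k(\psi)=g(u_0)\int_{\R^r}\psi(D_k\delta)\,\varphi_k(\delta)\,d\delta+o_P(1).
\]
Finally $g(u_0)\int\varphi_k\ge c$, and $\varphi_k$ is proportional to the density of $\mathcal N(\I_k^{-1}\Delta_k,\I_k^{-1})$. Division gives \eqref{eq:post}.

\subsection*{Conclusion}

(a) Apply \eqref{eq:post} to the coordinate functions. By Theorem~\ref{thm:one} and Lemma~\ref{lem:local},
\[
\sqrt k\,\big(\hat f_k-\mu_k(\theta_0)\big)=D_k\I_k^{-1}\Delta_k+o_P(1)\xrightarrow{d}D\,\I^{-1/2}Z .
\]
The covariance of the limit is $\Sigma^*(\theta_0)$, which is nonzero because $D$ is. Choose $e$ with $e^\top\Sigma^*(\theta_0)e>0$. Given $D$, the variable $e^\top D\I^{-1/2}Z$ is centered Gaussian with variance $s^2=e^\top D\I^{-1}D^\top e$. This is a nonzero quadratic form in centered Gaussians, so it is not constant. The fourth moment is therefore $3\E s^4>3(\E s^2)^2$, and the limit is not Gaussian.

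(b) The functions $\psi(v)=\min\{M,(e^\top v-t)^2\}$, $t\in\R$, lie in a fixed multiple of $\Psi$. So \eqref{eq:post} applies with the data-dependent value $t=\sqrt k\,e^\top(f_k-\mu_k(\theta_0))$. Its left side is then the posterior expected truncated loss of $f_k$. Shifting a centered real Gaussian makes its absolute value stochastically larger. Hence this posterior loss is at least
\[
\E_Z\min\big\{M,(e^\top D_k\I_k^{-1/2}Z)^2\big\}-o_P(1).
\]
Both losses lie in $[0,M]$, so we may take $P_{\theta_0}$-expectations and pass to the limit. Integrating over $\theta_0$ with Fatou's lemma gives
\[
\liminf_{k\to\infty}\E\min\big\{M,\ k(e^\top(f_k-\mu_k(\theta)))^2\big\}
\ge\int\E_\theta\min\big\{M,(e^\top D\I^{-1/2}Z)^2\big\}\,\pi(d\theta).
\]
For $f_k=\hat f_k$ equality holds, by (a) and bounded convergence. Let $M\to\infty$ and use monotone convergence. \qed

\section*{Appendix A.3: Full Support Does Not Suffice for Theorem 2}

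Take a dense sequence $\theta^1,\theta^2,\dots$ in the ball of tasks described after Theorem~\ref{thm:two}. For $i,j\ge1$ we claim that
\[
\int\|\mu_k(\theta^j)-\mu_k(\theta^i)\|\sqrt{p_{\theta^i}p_{\theta^j}}\le K_{ij}/k .
\]
The integrand vanishes if the two processes have the same law. Otherwise, let $T_k$ and $T_k'$ be their context covariances. The eigenvalues $\lambda$ of $T_k^{-1}T_k'$ stay in a compact subset of $(0,\infty)$, and $\sum(\lambda-1)^2\ge c\|T_k-T_k'\|_F^2\ge c'k$ for large $k$. So $\int\sqrt{p_{\theta^i}p_{\theta^j}}=\prod(2\sqrt\lambda/(1+\lambda))^{1/2}$ decays exponentially. Both predictors have bounded second moments under both laws, since their coefficients $\beta_k$ are bounded. The Cauchy--Schwarz inequality proves the claim.

Give $\theta^j$ prior mass $\pi_j\propto4^{-j}(1+\max_{i\le j}K_{ij})^{-2}$. This prior has full support on the ball. The posterior mass of $\theta^j$ is at most $\min\{1,\pi_jp_{\theta^j}/(\pi_ip_{\theta^i})\}$, and so at most the square root of that ratio. Therefore
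\[
\E_{\theta^i}\|f_k^*-\mu_k(\theta^i)\|\le\frac1k\sum_j\sqrt{\pi_j/\pi_i}\;K_{ij}=O(1/k).
\]
For this prior, $\sqrt k\,(\hat f_k-\mu_k(\theta))\to0$ in probability for almost every task. The nondegenerate limit of Theorem~\ref{thm:two} thus does not follow from the hypotheses listed in \cite{zx}.

\end{document}
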